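\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{researchproblem}{Research Problem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\re}{Re}
\newcommand{\ot}{\otimes}
\newcommand{\one}{\mathds{1}}
\newcommand{\C}{\mathds{C}}
\newcommand{\F}{\mathds{F}}
\newcommand{\E}{\mathds{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{The Maximal Length of Approximate Quantum MDS Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
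Huber and Grassl proved that quantum maximum distance separable codes of local
dimension $D$ and distance $d\ge3$ have length $n\le D^2+d-2$. We strengthen
this non-existence result to a lower bound on the recovery error. Every encoding
of $\ell=n-2d+2\ge1$ qudits into $n$ qudits has entanglement infidelity at least
$10^{-4}\big(\frac1{D^2+1}-\frac1{n-d+3}\big)$ when $d-1\ge2$ random qudits are
erased. Neither purity nor a stabilizer structure is assumed. For prime powers
$D$ and $n>D^2+d-2$, this is optimal up to an absolute constant if $d=3$ or
$n-d+3\ge\frac65(D^2+1)$. The obstruction persists below the Singleton bound:
for $\ell\ge2$ and code dimension $2\le K\le D^\ell$, the infidelity is at least
$10^{-5}K/D^{\ell+2}-(\ln\ell)/\ell$. At zero error our first bound reduces to
that of Huber and Grassl, which we do not lower.
\end{abstract}

\section{Introduction}

A quantum state that is spread over many particles can survive the loss of some
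of them. How much can be stored in this way is limited by no-cloning. If
$\C^K$ is encoded into $n$ systems of dimension $D$ and can be recovered after
any $d-1$ of them are lost, then the \emph{quantum Singleton bound}
\cite{Rains99} demands that
\begin{equation}
 K\le D^{\ell},\qquad \ell=n-2d+2 .
\end{equation}
Equality defines the quantum maximum distance separable (QMDS) codes. Huber and
Grassl \cite{HG} showed that these cannot be long: whenever $d\ge3$,
\begin{equation}\label{eq:HG}
 n\le D^2+d-2 .
\end{equation}
This had been known for stabilizer codes \cite{KKKS} and for absolutely
maximally entangled (AME) states \cite{Scott}. Recently, Pandya \cite{Pandya}
excluded equality for AME states with $D>2$. Grishin and Zabokritskiy \cite{GZ}
proved, for impure codes too, the bounds of Yu, Lai, and Oh that interpolate
between the Hamming and Singleton bounds. They limit how close to $D^\ell$ the
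dimension of a longer code can be.

All of these results concern perfect recovery. They leave open whether a long
code with $K=D^\ell$ could fail by a negligible amount, say one exponentially
small in $n$. Approximate codes are known to evade other bounds for exact codes
in just this way \cite{BGG,MTW}.

In this article we show that Eq.~\eqref{eq:HG} cannot be evaded so cheaply. Let
$\eps$ be the entanglement infidelity after optimal recovery, averaged over all
patterns of $d-1$ erasures. Our main result (Theorem~\ref{thm:main}) is that
\emph{every} encoding with $K=D^\ell>1$ and $d\ge3$ satisfies
\begin{equation}\label{eq:main}
 \eps\ \ge\ 10^{-4}\Delta,\qquad \Delta=\frac1{D^2+1}-\frac1{n-d+3}\,.
\end{equation}
Since $\Delta\le0$ is the same as Eq.~\eqref{eq:HG}, the bound of Huber and
Grassl is the case $\eps=0$. We do not lower it for exact codes. Rather, we
show that it holds unchanged up to an error of order $D^{-4}$, and that the
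error is at least of order $D^{-2}$ for long codes. For prime powers $D$ and
$\Delta>0$, we construct codes with $\eps\le15\Delta$ whenever $d=3$ or
$n-d+3\ge\frac65(D^2+1)$. In these cases the optimal error is thus determined up
to an absolute constant. Our second bound (Theorem~\ref{thm:below}) covers all
dimensions $2\le K\le D^\ell$ when $d\ge3$ and $\ell\ge2$:
\begin{equation}\label{eq:below}
 \eps\ \ge\ 10^{-5}\,\frac{K}{D^{\ell+2}}-\frac{\ln\ell}{\ell}\,.
\end{equation}
It too is optimal up to an absolute constant if $D$ is a prime power,
$K=D^{\ell-2s}$ for an integer $s\ge0$, and $\ell$ is large in terms of $D^{s+1}$.

Some related quantitative results are known. Ning \cite{Ning} extended Scott's
bound to pure states whose marginals are nearly maximally mixed in the
Hilbert--Schmidt norm, and Ref.~\cite{Cuts} studies how many balanced cuts of a
qubit state can be exactly maximally entangled. Ashikhmin \cite{Ash} bounded the
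number of uncorrectable erasure patterns of qubit stabilizer codes. For general
codes, there are approximate versions of the Singleton bound \cite{GHW,Wilde}
and error exponents for the erasure channel \cite{MF}. To our knowledge, none of
these bounds the infidelity of general codes with $K=D^\ell$ away from zero.

The proof in Ref.~\cite{HG} computes the weight enumerator from the fact that
QMDS codes are pure. This does not carry over, because a component of tiny
probability can dominate the enumerator. We keep the underlying idea of counting
single-site errors after $d-3$ sites have been discarded, but we count by means
of state discrimination. Purity is replaced by an operator inequality whose
constants do not depend on the size of the system.

Section~\ref{sec:codes} fixes the setting. Section~\ref{sec:purity} treats
approximate purity, and Section~\ref{sec:locate} uses it to identify an error at
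an unknown position. The two bounds are proven in Sections~\ref{sec:main}
and~\ref{sec:below}. Matching codes are given in Section~\ref{sec:constr}, and we
conclude in Section~\ref{sec:concl}. The appendix proves a known lemma on state
discrimination.

\section{Approximate quantum codes}\label{sec:codes}

Throughout, $D\ge2$ and $d\ge3$ are integers, and
\[
 q=D^2,\qquad r=d-1,\qquad \ell=n-2r\ge1,\qquad 2\le K\le D^\ell .
\]
A \emph{code} is any quantum channel $\mathcal N$ from $\C^K$ to
$(\C^D)^{\ot n}$. Let $\Phi$ be a maximally entangled state of the input and a
reference system $R$ of dimension $K$. For a set $A$ of $r$ sites, put
\begin{equation}
 F_A=\max_{\mathcal D}\ \langle\Phi|\,
 (\mathrm{id}_R\ot\mathcal D\circ\tr_A\circ\,\mathcal N)
 (|\Phi\rangle\langle\Phi|)\,|\Phi\rangle ,
\end{equation}
where $\mathcal D$ runs over the channels from $A^c$ to $\C^K$. Complements are
always taken in $\{1,\dots,n\}$. The \emph{error} of the code is
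$\eps=1-\E\,F_A$, with $A$ uniformly random. An exact $(\!(n,K,d)\!)_D$ code has
$\eps=0$. A lower bound on $\eps$ also applies to the worst erasure pattern.

We write $[u]_X$ for the marginal of $|u\rangle\langle u|$ on $X$, also for
unnormalized $u$, and $\pi_X$ for the maximally mixed state. For a random
variable $x$ let $\rms x=(\E\,x^2)^{1/2}$; this obeys the triangle inequality.
Each site carries $q$ Weyl (shift and phase) operators. They are unitary,
pairwise orthogonal, and include $\one$. If $\omega\ge0$ and $J$ is a pair of
sites, then summing over the Weyl operators $E$ on $J$ gives
\begin{equation}\label{eq:twirl}
 \omega\ \le\ \sum_E E\omega E^\dag\ =\ q\,\tr_J(\omega)\ot\one_J .
\end{equation}

The Bures distance of positive semidefinite operators is defined by
\[
 \beta(\omega,\tau)^2=\tr\omega+\tr\tau-2\|\sqrt\omega\sqrt\tau\|_1 .
\]
We use the following standard facts \cite{Watrous,Tomamichel}. The function
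$\beta$ is a metric. It does not increase under partial traces, and it is
unchanged by unitaries and by tensoring with a state. The root fidelity
$\|\sqrt\omega\sqrt\tau\|_1$ is monotone in $\tau$ for the operator order. For
states, $\beta(\omega,\tau)^2\le S(\omega\|\tau)$, where entropies use the
natural logarithm. Finally, Uhlmann's theorem states that for vectors $u,v$ on
$XY$,
\begin{equation}\label{eq:uhlmann}
 \beta([u]_X,[v]_X)=\min_{U\text{ unitary on }Y}\|u-Uv\| .
\end{equation}
Since $KD^r\le D^{n-r}$, every positive semidefinite operator on $RA$ with
$|A|=r$ can be purified by $A^c$.

We start from the usual decoupling form of approximate error correction
\cite{SW}.

\begin{lemma}\label{lem:decouple}
Let a code have error $\eps$, and let $\eta>\sqrt{2\eps}$. There is a unit vector
$\psi$ on $R$ and the $n$ sites, and for each $r$-set $A$ there are a unit vector
$\psi_A$ on the same space and a state $\sigma_A$ of full rank on $A$, such that
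\[
 [\psi_A]_{RA}=\pi_R\ot\sigma_A,\qquad \rms\|\psi-\psi_A\|\le\eta .
\]
\end{lemma}

\begin{proof}
Fix optimal decoders. Their mean fidelity is linear in the encoded state
$(\mathrm{id}\ot\mathcal N)(|\Phi\rangle\langle\Phi|)$. So on some eigenvector
$\psi$ of this state, they reach fidelities $F'_A$ with $\E F'_A\ge1-\eps$. Dilate
the decoder for $A$ to an isometry $V$. Then
$|\langle\Phi\ot\chi|V\psi\rangle|^2=F'_A$ for some unit vector $\chi$ on $A$ and
the environment of $V$. Hence
\[
 \beta([\psi]_{RA},\pi_R\ot[\chi]_A)^2\le2-2\sqrt{F'_A}\le2(1-F'_A).
\]
Take $\sigma_A$ of full rank and sufficiently close to $[\chi]_A$, and apply
Eq.~\eqref{eq:uhlmann}.
\end{proof}

We fix these objects and write $\varrho_X=[\psi]_X$. In the final step of each
bound we let $\eta$ decrease to $\sqrt{2\eps}$.

\section{Approximate purity}\label{sec:purity}

Exact QMDS codes are pure \cite{Rains99}. An entropic proof of this, due to
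Winter, is given in Ref.~\cite{HG}. Continuity bounds for the entropy would cost
a factor of order $\ln K$, so we use a filter instead.

Let $(A,A',C)$ be a partition of the sites with $|A|=|A'|=r$ and $|C|=\ell$. The
operators $\sigma_A$ and $\sigma_{A'}$ commute, as they act on different sites.
For $\delta>0$ define
\begin{equation}
 \Theta_\delta=\frac{\sigma_{A'}}{\sigma_{A'}+\delta\sigma_A}\,,
 \qquad 0<\Theta_\delta<\one .
\end{equation}
Exchanging $A$ and $A'$ turns $\Theta_{1/\delta}$ into $\one-\Theta_\delta$.

\begin{lemma}\label{lem:filter}
For every such partition and every $\delta>0$,
\[
 [\Theta_\delta\psi_A]_{A'C}\ \le\ \frac{1}{4\delta K}\,\sigma_{A'}\ot\one_C .
\]
\end{lemma}

\begin{proof}
Put $\Lambda=\one_R\ot\sigma_A$ and $M=\sigma_{A'}\ot\one_C$. Using an eigenbasis
of $\Lambda$, identify each vector $u$ with a matrix $X$ from $RA$ to $A'C$, so
that $[u]_{A'C}=XX^\dag$ and $[u]_{RA}=(X^\dag X)^T$. Then $\psi_A$ corresponds to
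$V\sqrt{\Lambda/K}$ for an isometry $V$. Because
$\Theta_\delta=\int_0^\infty\sigma_{A'}e^{-t\sigma_{A'}}e^{-t\delta\sigma_A}\,dt$,
the vector $\Theta_\delta\psi_A$ corresponds to $(\delta K)^{-1/2}\sqrt M\,Y$, where
\[
 Y=\int_0^\infty\sqrt M e^{-tM}\,V\,\sqrt{\delta\Lambda}\,e^{-t\delta\Lambda}\,dt .
\]
For unit vectors $x,y$, the Cauchy--Schwarz inequality gives
\[
 |\langle x|Y|y\rangle|^2\le
 \int_0^\infty\langle x|Me^{-2tM}|x\rangle\,dt\,
 \int_0^\infty\langle y|\delta\Lambda e^{-2t\delta\Lambda}|y\rangle\,dt=\frac14 .
\]
Thus $YY^\dag\le\one/4$, and the claim follows.
\end{proof}

The estimate $\|Y\|\le1/2$ is a form of the arithmetic-geometric mean inequality
for matrices \cite{BD}.

To measure how far a site $i\notin X$ is from being maximally mixed and
independent of $X$, let
\[
 f(i|X)=\min_{\tau\ge0}\ \beta(\varrho_{Xi},\tau\ot\pi_i),
\]
where $\tau$ acts on $X$ and need not be normalized. Removing sites from $X$ does
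not increase $f(i|X)$. From now on the partition $(A,A',C)$ is uniformly random.
With $i$ uniform in $C$, put
\begin{equation}
 \gamma=\rms f(i|A'),\qquad L=D^{\ell+2}/K\ \ge4 .
\end{equation}

\begin{proposition}[Approximate purity]\label{prop:pure}\leavevmode
\begin{enumerate}
\item[(a)] If $K=D^\ell$, then
$\rms\beta(\varrho_{A'C},\sigma_{A'}\ot\pi_C)\le3\eta$. In particular
$\gamma\le3\eta$.
\item[(b)] If $\ell\ge L$, then $\gamma\le2\eta+3\sqrt{(\ln\ell)/\ell}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Lemma~\ref{lem:filter} gives $[2\Theta_1\psi_A]_{A'C}\le\sigma_{A'}\ot\pi_C$.
By monotonicity of the root fidelity,
\[
 \beta([\psi_{A'}]_{A'C},\sigma_{A'}\ot\pi_C)^2
 \le2-4\re\langle\psi_{A'}|\Theta_1|\psi_A\rangle .
\]
Exchanging $A$ and $A'$ shows that the mean of the right-hand side does not
change if $\Theta_1$ is replaced by $\one-\Theta_1$. This mean therefore equals
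\[
 2-2\,\E\re\langle\psi_{A'}|\psi_A\rangle=\E\|\psi_A-\psi_{A'}\|^2\le4\eta^2 .
\]
Replacing $\psi_{A'}$ by $\psi$ adds at most $\eta$ to the root mean square.

(b) Take $\delta=4K/(\ell D^\ell)$ and $\zeta=\Theta_\delta\psi_A$. Then
\[
 \psi-\zeta=\Theta_\delta(\psi-\psi_A)+(\one-\Theta_\delta)(\psi-\psi_{A'})
 +(\one-\Theta_\delta)\psi_{A'} .
\]
Apply Lemma~\ref{lem:filter} with $A,A'$ exchanged and parameter $1/\delta$, and
take the trace. It shows that the last term has squared norm at most
$\delta D^\ell/(4K)=1/\ell$. Hence
\begin{equation}\label{eq:close}
 \rms\|\psi-\zeta\|\le2\eta+\ell^{-1/2}.
\end{equation}
Write $[\zeta]_{A'C}=w\tau$ with a state $\tau$ and $0<w\le1$. Since
$D^\ell/K\le\ell$, Lemma~\ref{lem:filter} gives
$w\tau\le\ell^3\,\sigma_{A'}\ot\pi_C$. By strong subadditivity,
\begin{align*}
 \sum_{i\in C}S(\tau_{A'i}\|\tau_{A'}\ot\pi_i)
 &=\ell\ln D-\sum_{i\in C}S(i|A')_\tau\ \le\ \ell\ln D-S(C|A')_\tau\\
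 &\le S(\tau\|\sigma_{A'}\ot\pi_C)\ \le\ \ln(\ell^3/w).
\end{align*}
The function $w\ln(\ell^3/w)$ increases on $(0,1]$, because $\ell\ge4$. So
\[
 \frac1\ell\sum_{i\in C}\beta([\zeta]_{A'i},w\tau_{A'}\ot\pi_i)^2
 \le\frac w\ell\ln\frac{\ell^3}{w}\le\frac{3\ln\ell}{\ell}\,.
\]
Together with Eq.~\eqref{eq:close}, this gives
$\gamma\le2\eta+\ell^{-1/2}+\sqrt{3(\ln\ell)/\ell}$, which implies the claim.
\end{proof}

\section{Locating an error}\label{sec:locate}

Put $\alpha=2\eta+\gamma$. We first identify a Weyl error at a known position,
while $r-1$ other sites are missing.

\begin{lemma}\label{lem:onesite}
For each $r$-set $A$ and each $j\in A$, there is a projective measurement $(P_E)$
on $A^c\cup\{j\}$, indexed by the Weyl operators $E$ on site $j$, such that
\[
 \|(\one-P_E)E\psi\|\le a(A,j):=2\|\psi-\psi_A\|+f(j|A\setminus j)
 \quad\text{for all }E.
\]
For uniformly random $A$ and $j\in A$, we have $\rms a(A,j)\le\alpha$.
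\end{lemma}

\begin{proof}
Let $\tau$ attain $f(j|A\setminus j)$. The triangle inequality along
$\varrho_{RA}$, $\pi_R\ot\sigma_A$, $\pi_R\ot\varrho_A$, $\pi_R\ot\tau\ot\pi_j$
shows that the first and the last are at distance at most $a(A,j)$. So there is a
vector $v$ with $[v]_{RA}=\pi_R\ot\tau\ot\pi_j$ and $\|\psi-v\|\le a(A,j)$.

If $E\ne E'$, then $\langle Ev|X|E'v\rangle=0$ for every operator $X$ on $R$ and
$A\setminus j$. This means that the marginals of the vectors $Ev$ on
$A^c\cup\{j\}$ have orthogonal supports. Let $P_E$ project onto these supports,
with one projector enlarged so that they sum to $\one$. Then $(\one-P_E)Ev=0$,
which gives the first claim. The second follows from
$\rms f(j|A\setminus j)\le\gamma$, which holds by monotonicity of $f$.
\end{proof}

To find the position of the error, we combine tests for pairs of positions. The
following dimension-free bound makes this possible. A proof is included in
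Appendix~\ref{app:pairwise}.

\begin{lemma}[Cheng and Liu \cite{CL}]\label{lem:pairwise}
Let $\omega_1,\dots,\omega_N\ge0$. For $s<t$ let $T_{st}$ be a projector, and put
$e_{st}=\tr[T_{st}\omega_s]+\tr[(\one-T_{st})\omega_t]$. Then there is a POVM
$(G_t)$ with
\[
 \sum_t\tr[(\one-G_t)\omega_t]\le8\sum_{s<t}e_{st}.
\]
\end{lemma}

Let $2\le N\le n-d+3$. Choose uniformly a set $B$ of $r-2$ sites and a sequence
$i_1,\dots,i_N$ of distinct sites in $B^c$. Let $\EE$ consist of $\one$ and all
Weyl operators that act nontrivially on exactly one of $i_1,\dots,i_N$ and on no
other site. Its size is
\[
 W=1+N(q-1).
\]

\begin{proposition}\label{prop:locate}
For each choice of $B,i_1,\dots,i_N$ there are operators $M_E\ge0$ on $B^c$,
indexed by $E\in\EE$, with $\sum_EM_E\le\one$, such that
$p_E=\langle E\psi|\one-M_E|E\psi\rangle$ satisfies
\[
 \E\,p_E\le24N\alpha^2 .
\]
The mean is over $B$, the sites $i_t$, and a uniform $E\in\EE$.
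\end{proposition}

\begin{proof}
Partition $\EE$ into the sets $\EE_t$ of operators acting on $i_t$, placing $\one$
in $\EE_1$. Let $\omega_t=\sum_{E\in\EE_t}[E\psi]_{B^c}$. For $s<t$, take the
measurement of Lemma~\ref{lem:onesite} for $A=B\cup\{i_s,i_t\}$ and $j=i_t$, and
set $T_{st}=\one-P_{\one}$. It acts on $B^c\setminus i_s$, so it commutes with
every $E\in\EE_s$. For these operators
$\|T_{st}E\psi\|=\|T_{st}\psi\|\le a(A,i_t)$. Every $E\in\EE_t$ differs from
$\one$, so $\|(\one-T_{st})E\psi\|\le\|(\one-P_E)E\psi\|\le a(A,i_t)$. Therefore
\[
 \E\sum_{s<t}e_{st}\le\sum_{s<t}(|\EE_s|+|\EE_t|)\,\alpha^2=(N-1)W\alpha^2 .
\]
Let $(G_t)$ be the POVM of Lemma~\ref{lem:pairwise}, and put
$g_E=\langle E\psi|\one-G_t|E\psi\rangle$ for $E\in\EE_t$. Then
$\E\,g_E\le8(N-1)\alpha^2$.

For each $t$, now take the measurement $(P_E)$ for $A_t=B\cup\{i_t,i_{t+1}\}$ and
$j=i_t$, with indices modulo $N$. Set $M_E=\sqrt{G_t}P_E\sqrt{G_t}$ for
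$E\in\EE_t$. These operators sum to at most $\one$. Using
$(\one-\sqrt{G_t})^2\le\one-G_t$, we get
\[
 p_E=g_E+\|(\one-P_E)\sqrt{G_t}E\psi\|^2
 \le g_E+\big(a(A_t,i_t)+\sqrt{g_E}\big)^2\le3g_E+2a(A_t,i_t)^2 .
\]
The mean of this is at most $(24(N-1)+2)\alpha^2$.
\end{proof}

\section{The maximal length of approximate QMDS codes}\label{sec:main}

If $K=D^\ell$, an error on any one site can be imitated, approximately, by acting
on $R$, $B$, and two further sites. This leaves room for only about $q^2$ errors
that are distinguishable on $B^c$. Comparing with
Proposition~\ref{prop:locate} yields our main result.

\begin{theorem}[Maximal length of approximate QMDS codes]\label{thm:main}
Let $d\ge3$ and $n\ge2d-1$. Every code of length $n$, local dimension $D$, and
dimension $K=D^{n-2d+2}$ has, under $d-1$ erasures, an error of
\[
 \eps\ \ge\ 10^{-4}\Big(\frac1{D^2+1}-\frac1{n-d+3}\Big).
\]
In particular, $n\le D^2+d-2$ holds whenever
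$\eps<10^{-4}/\big((D^2+1)(D^2+2)\big)$.
\end{theorem}

\begin{proof}
We may assume $n-d+3\ge q+2$. Let $N=\min\{n-d+3,\,2(q+1)\}$, so that $N\ge6$.
Choose $B$, the sites $i_t$, and $E\in\EE$ as in Proposition~\ref{prop:locate}. By
Proposition~\ref{prop:pure}(a) we have $\alpha\le5\eta$, so
$\E\,p_E\le600N\eta^2$.

Given $B$, choose independently a uniform pair $J\subset B^c$. Put $A=B\cup J$ and
\[
 b_E=\beta([E\psi]_{A^c},\varrho_{A^c}).
\]
This vanishes unless $E$ acts nontrivially on a site $i\in A^c$. Conditioned on
that event, $(A,i)$ is uniform by symmetry. A uniform $r$-set
$A'\subseteq A^c\setminus i$ then completes $A$ to a uniform partition $(A,A',C)$,
with $i\in C$. As $\sigma_{A'}\ot\pi_C$ is invariant under $E$, we have
$b_E\le2\beta(\varrho_{A'C},\sigma_{A'}\ot\pi_C)$.
Proposition~\ref{prop:pure}(a) now gives $\rms b_E\le6\eta$.

By Eq.~\eqref{eq:uhlmann}, there are unit vectors $v_E$ with
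$[v_E]_{A^c}=\varrho_{A^c}$ and $\|v_E-E\psi\|=b_E$. By Eq.~\eqref{eq:twirl},
\[
 [v_E]_{B^c}\le\Omega:=q\,\varrho_{A^c}\ot\one_J ,
\]
and $\Omega$ does not depend on $E$. Hence
\[
 q^2=\tr\Omega\ \ge\ \sum_{E\in\EE}\langle v_E|M_E|v_E\rangle
 \ \ge\ \sum_{E\in\EE}\Big(1-\big(\sqrt{p_E}+b_E\big)^2\Big).
\]
Divide by $W$ and take the mean. Since $6\le\sqrt{6N}$,
\begin{equation}\label{eq:count}
 1-\frac{q^2}{W}\le\big(\sqrt{600N}+6\big)^2\eta^2\le726\,N\eta^2 .
\end{equation}
On the other hand, $N(q-1)\ge18$ implies
\[
 1-\frac{q^2}{W}=\frac{(q-1)(N-q-1)}{1+N(q-1)}\ge\frac{18}{19}\cdot\frac{N-q-1}{N}\,.
\]
If $N=n-d+3$, then $(N-q-1)/N^2=\Delta(q+1)/N\ge\Delta/2$. Otherwise $N=2(q+1)$
and $(N-q-1)/N^2=1/(4(q+1))\ge\Delta/4$. Letting $\eta^2\to2\eps$ in
Eq.~\eqref{eq:count}, we obtain in both cases
\[
 \eps\ge\frac{18}{19\cdot4\cdot1452}\,\Delta\ge10^{-4}\Delta .
\]
Finally, $n>D^2+d-2$ implies $\Delta\ge1/((q+1)(q+2))$, which gives the last claim.
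\end{proof}

\begin{remark}
Exact QMDS codes with $K=1$, which are pure by convention, are covered as well.
For $d\ge4$, tracing out one site gives an $(\!(n-1,D,d-1)\!)_D$ code \cite{HG},
to which the theorem applies. For $d=3$ the length is $4\le D^2+1$. Thus
Theorem~\ref{thm:main} implies Eq.~\eqref{eq:HG} in all cases.
\end{remark}

Each erasure pattern has $1-F_A\le1$. So while Eq.~\eqref{eq:HG} states that a
longer code fails on some pattern, we obtain many such patterns.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, at least
$10^{-4}\Delta\binom n{d-1}$ patterns of $d-1$ erasures are not exactly correctable.
\end{corollary}

\section{Codes below the Singleton bound}\label{sec:below}

For $K<D^\ell$ even an exact code can be impure, and
Proposition~\ref{prop:pure}(a) is not available. We instead count errors on the
filtered vector $2\Theta_1\psi_A$, whose mean overlap with $\psi$ is still close
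to one.

\begin{theorem}\label{thm:below}
Let $d\ge3$ and $\ell=n-2d+2\ge2$. Every code of length $n$, local dimension $D$,
and dimension $2\le K\le D^\ell$ has, under $d-1$ erasures, an error of
\[
 \eps\ \ge\ 10^{-5}\,\frac K{D^{\ell+2}}-\frac{\ln\ell}{\ell}\,.
\]
\end{theorem}

\begin{proof}
Recall that $L=D^{\ell+2}/K\ge4$. If $\ell<6L$, the right-hand side is negative.
So let $\ell\ge6L$ and $N=\lfloor6L\rfloor$. Then
$W\ge(6L-1)\cdot\frac34q\ge4qL$.

Choose uniformly a partition $(A,A',C)$, a pair $J\subseteq A$, and distinct
sites $i_1,\dots,i_N\in C$. With $B=A\setminus J$, the tuple $(B,i_1,\dots,i_N)$
is distributed as in Proposition~\ref{prop:locate}. Let $\zeta=2\Theta_1\psi_A$,
so that $\|\zeta\|\le2$. Each $E\in\EE$ acts on $C$. Thus Lemma~\ref{lem:filter}
and Eq.~\eqref{eq:twirl} give
\[
 [E\zeta]_{B^c}\le\frac qK\,\sigma_{A'}\ot\one_C\ot\one_J .
\]
The right-hand side has trace $qL$, so $\sum_E\|\sqrt{M_E}E\zeta\|^2\le qL\le W/4$.
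For a uniform $E\in\EE$, it follows that $\E\|\sqrt{M_E}E\zeta\|\le1/2$.

In the other direction,
\begin{align*}
 \|\sqrt{M_E}E\zeta\|&\ge\re\langle E\psi|M_E|E\zeta\rangle
 \ge\re\langle\psi|\zeta\rangle-2\sqrt{p_E}\\
 &\ge2\langle\psi|\Theta_1|\psi\rangle-2\|\psi-\psi_A\|-2\sqrt{p_E}.
\end{align*}
Exchanging $A$ and $A'$ shows that $\E\langle\psi|\Theta_1|\psi\rangle=1/2$.
Taking means, we get $\frac12\ge1-2\eta-2\sqrt{24N}\alpha$, and so
$\frac14\le\eta+12\sqrt L\,\alpha$. By Proposition~\ref{prop:pure}(b),
$\alpha\le4\eta+3\sqrt{(\ln\ell)/\ell}$. Letting $\eta\to\sqrt{2\eps}$ and using
the Cauchy--Schwarz inequality,
\[
 \frac1{16L}\le\Big(49\sqrt{2\eps}+36\sqrt{(\ln\ell)/\ell}\Big)^2
 \le6098\Big(\eps+\frac{\ln\ell}{\ell}\Big).
\]
As $16\cdot6098<10^5$, the claim follows.
\end{proof}

\section{Matching constructions}\label{sec:constr}

Two simple constructions show that the bounds have the right order. The first is
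a standard random choice of a Hermitian stabilizer code.

\begin{proposition}\label{prop:random}
Let $D$ be a prime power and $s\ge0$ an integer with $k=\ell-2s\ge1$. There is a
code with $K=D^k$ and
\[
 \eps\le\frac{D^{-2s}}{D(D-1)}\le\frac{2K}{D^{\ell+2}}\,.
\]
\end{proposition}

\begin{proof}
Equip $\F_q^n$ with the Hermitian form $\sum_ix_iy_i^D$. Let $\CC$ be a uniformly
random self-orthogonal subspace of dimension $m=r+s=(n-k)/2$. It defines a
stabilizer code of dimension $D^k$, which corrects the erasure of $A$ exactly if
no nonzero vector of $\CC^\perp$ is supported in $A$ \cite{KKKS}.

In a nondegenerate Hermitian space of dimension $j$, the isotropic vectors
(including zero) and the remaining ones make up the fractions
\[
 \iota_j=\frac{1+(D-1)(-D)^{-j}}{D}\,,\qquad
 1-\iota_j=\frac{(D-1)\big(1-(-D)^{-j}\big)}{D}\,.
\]
The space $\CC^\perp/\CC$ is nondegenerate of dimension $k$. By Witt's theorem,
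the unitary group is transitive on isotropic lines and on non-isotropic lines. A
fixed line thus lies in $\CC^\perp$ with probability
\[
 \frac{q^{n-m}\iota_k-1}{q^n\iota_n-1}\le q^{-m}\frac{\iota_k}{\iota_n}
 \qquad\text{or}\qquad q^{-m}\frac{1-\iota_k}{1-\iota_n}\,,
\]
respectively. Since $1\le k\le n$ and $k\equiv n\pmod2$, both are at most
$(1+1/D)q^{-m}$. Fewer than $q^r/(q-1)$ lines are supported in $A$. So the mean
error is at most $(1+1/D)q^{-s}/(q-1)$, which is the stated bound.
\end{proof}

The second construction is the quantum counterpart of repeating columns in a
parity check matrix.

\begin{proposition}\label{prop:double}
Let $D\ge3$ be a prime power, and let an exact pure $(\!(n_0,K_0,d)\!)_D$ code be
given. For $1\le m\le n_0$ there is a code of length $n=n_0+m$ and dimension
$K_0D^m$ with
\[
 \eps\le\frac{m(d-1)(d-2)}{n(n-1)}\,.
\]
\end{proposition}

\begin{proof}
Pair each of the first $m$ sites with a new, unencoded logical qudit. Apply to
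each pair the unitary $U|x,y\rangle=|x+y,x+cy\rangle$, where
$c\in\F_D\setminus\{0,1\}$. Here we use the Weyl operators $X(a)Z(b)$ over $\F_D$.
If such an operator acts on the first or the second output, then conjugation by
$U^\dag$ turns it into a product whose factor on the old site is
\[
 X\big(\tfrac{ca}{c-1}\big)Z(b)\qquad\text{or}\qquad X\big(\tfrac{a}{1-c}\big)Z(b).
\]
This factor is nontrivial if $(a,b)\ne(0,0)$. Suppose that $A$ contains none of
the $m$ pairs. Then every nontrivial Weyl operator on $A$ becomes one with weight
between $1$ and $d-1$ on the old sites. By purity, its matrix elements on the code
space vanish, so $A$ is exactly correctable. A random $A$ contains a given pair
with probability $r(r-1)/(n(n-1))$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $D$ be a prime power, $d\ge3$, and let $\eps^*$ be the infimum of the errors
of all codes with the given parameters.
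\begin{enumerate}
\item[(a)] Let $K=D^\ell>1$ and $n>D^2+d-2$. If $d=3$ or
$n-d+3\ge\frac65(D^2+1)$, then
\[
 10^{-4}\Delta\le\eps^*\le15\Delta .
\]
\item[(b)] Let $K=D^{\ell-2s}>1$ with an integer $s\ge0$. If $\ell\ge2$ and
$\ell/\ln\ell\ge2\cdot10^5D^{2s+2}$, then
\[
 5\cdot10^{-6}D^{-2s-2}\le\eps^*\le2D^{-2s-2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds follow from Theorems~\ref{thm:main} and~\ref{thm:below}, and the
upper bound in (b) is Proposition~\ref{prop:random}. If $n-d+3\ge\frac65(q+1)$,
then $\Delta\ge1/(6(q+1))$, and the same proposition gives
\[
 \eps^*\le\frac1{D(D-1)}\le\frac5{2(q+1)}\le15\Delta .
\]
It remains to treat $d=3$ and $q+1<n<\frac65(q+1)$, which forces $D\ge3$. Apply
Proposition~\ref{prop:double} with $m=n-q-1$ to a QMDS code $[\![q+1,q-3,3]\!]_D$,
which exists \cite{JLLX} and is pure. This gives
$\eps^*\le2m/(n(n-1))\le2\Delta$.
\end{proof}

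\section{Conclusions}\label{sec:concl}

The limit on the length of QMDS codes does not depend on demanding perfect
recovery. For $d\ge3$ and $K=D^{n-2d+2}>1$, exceeding it by one site costs an
error of order at least $D^{-4}$, and exceeding it by $D^2$ sites costs order at
least $D^{-2}$. In the ranges of Corollary~\ref{cor:sharp}, no encoding
outperforms stabilizer codes by more than an absolute factor. We have not tried to
optimize the constants.

Three cases remain open. Theorem~\ref{thm:below} is void when $\ell$ is small
compared with $D^{\ell+2}/K$. Our constructions need $D$ to be a prime power. And
for $d\ge4$ we do not know the optimal error near the length $D^2+d-2$, uniformly
in $d$; just below this length lies the QMDS conjecture, which our results do not
decide. The second case suggests a question about the role of finite fields.

\begin{researchproblem}
Can arbitrarily long codes with $K=D^{n-2d+2}$ and $d\ge3$ reach an error of
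$O(D^{-2})$ in every local dimension $D$?
\end{researchproblem}

\appendix
\section{Proof of the pairwise bound}\label{app:pairwise}

Lemma~\ref{lem:pairwise} is due to Cheng and Liu \cite{CL}; see also
Ref.~\cite{LL}. The proof below combines Gao's quantum union bound \cite{Gao,OV}
with the estimate of Nussbaum and Szko{\l}a \cite{NS}.

\begin{proof}[Proof of Lemma~\ref{lem:pairwise}]
Take an orthonormal eigenbasis of each $\omega_t$. List all these vectors as
$u_1,u_2,\dots$, ordered so that their eigenvalues satisfy
$\lambda_1\ge\lambda_2\ge\cdots$. Measure the projectors
$\Pi_a=|u_a\rangle\langle u_a|$ one after the other. At the first positive
outcome, output the index $t$ to which that vector belongs. If there is none,
output $1$. This defines the POVM.

Consider the input $u_b$. Put $\phi_0=u_b$ and $\phi_a=(\one-\Pi_a)\phi_{a-1}$. The
output is correct with probability at least $x^2$, where
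$x=|\langle u_b|\phi_{b-1}\rangle|$. Let $y_b=\sum_{a<b}|\langle u_a|u_b\rangle|^2$.
We have $\sum_{a<b}\|\Pi_a\phi_{a-1}\|^2=1-\|\phi_{b-1}\|^2\le1-x^2$, so the
Cauchy--Schwarz inequality gives
\[
 1-x\le\Big|\sum_{a<b}\langle u_b|\Pi_a|\phi_{a-1}\rangle\Big|\le\sqrt{y_b(1-x^2)} .
\]
Hence $1-x^2\le(1+x)^2y_b\le4y_b$. The total error is thus at most
\[
 4\sum_b\lambda_by_b=4\sum_{a<b}\min(\lambda_a,\lambda_b)\,|\langle u_a|u_b\rangle|^2 .
\]
Pairs from the same eigenbasis contribute nothing. Let $s<t$, and let $u,u'$ be
basis vectors for $\omega_s,\omega_t$ with eigenvalues $\lambda,\lambda'$. Then
\[
 \min(\lambda,\lambda')|\langle u|u'\rangle|^2
 \le2\lambda|\langle u|T_{st}|u'\rangle|^2
 +2\lambda'|\langle u|\one-T_{st}|u'\rangle|^2 .
\]
Summed over $u$ and $u'$, the right-hand side equals $2e_{st}$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Rains99} E.~M. Rains, ``Nonbinary quantum codes,''
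IEEE Trans. Inf. Theory \textbf{45}, 1827 (1999).
\bibitem{HG} F.~Huber and M.~Grassl, ``Quantum codes of maximal distance and
highly entangled subspaces,'' Quantum \textbf{4}, 284 (2020), arXiv:1907.07733.
\bibitem{KKKS} A.~Ketkar, A.~Klappenecker, S.~Kumar, and P.~K. Sarvepalli,
``Nonbinary stabilizer codes over finite fields,''
IEEE Trans. Inf. Theory \textbf{52}, 4892 (2006).
\bibitem{Scott} A.~J. Scott, ``Multipartite entanglement,
quantum-error-correcting codes, and entangling power of quantum evolutions,''
Phys. Rev. A \textbf{69}, 052330 (2004).
\bibitem{Pandya} P.~Pandya, ``Absolutely maximally entangled states of fifteen
qutrits do not exist,'' arXiv:2612.37243.
\bibitem{GZ} V.~Grishin and A.~L. Zabokritskiy, ``The strengthened quantum
Hamming bound of Yu, Lai, and Oh,'' arXiv:2610.30088.
\bibitem{BGG} T.~Bergamaschi, L.~Golowich, and S.~Gunn, ``Approaching the quantum
Singleton bound with approximate error correction,'' arXiv:2212.09935.
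\bibitem{MTW} F.~Ma, X.~Tan, and J.~Wright, ``Haar random codes attain the
quantum Hamming bound, approximately,'' arXiv:2510.07158.
\bibitem{Ning} Y.~Ning, ``Scott-type bounds for approximate $k$-uniform states,''
arXiv:2612.27314.
\bibitem{Cuts} ``How many balanced bipartitions can be maximally entangled?''
arXiv:2612.44297.
\bibitem{Ash} A.~Ashikhmin, ``Fidelity of finite length quantum codes in qubit
erasure channel,'' in Proc. IEEE Int. Symp. Inf. Theory (2020).
\bibitem{GHW} M.~Grassl, F.~Huber, and A.~Winter, ``Entropic proofs of Singleton
bounds for quantum error-correcting codes,''
IEEE Trans. Inf. Theory \textbf{68}, 3942 (2022).
\bibitem{Wilde} M.~M. Wilde, ``Second-order asymptotics for the quantum and
private capacities of the erasure channel,'' arXiv:2611.32395.
\bibitem{MF} H.~Mao and K.~Fang, ``Reliability of quantum communication over
erasure channels,'' arXiv:2611.24054.
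\bibitem{Watrous} J.~Watrous, \emph{The Theory of Quantum Information}
(Cambridge University Press, 2018).
\bibitem{Tomamichel} M.~Tomamichel, \emph{Quantum Information Processing with
Finite Resources} (Springer, 2016).
\bibitem{SW} B.~Schumacher and M.~D. Westmoreland, ``Approximate quantum error
correction,'' Quantum Inf. Process. \textbf{1}, 5 (2002).
\bibitem{BD} R.~Bhatia and C.~Davis, ``More matrix forms of the
arithmetic-geometric mean inequality,''
SIAM J. Matrix Anal. Appl. \textbf{14}, 132 (1993).
\bibitem{CL} H.-C. Cheng and P.-C. Liu, ``Multiple quantum hypothesis testing:
One-shot pairwise bounds and sharp asymptotics,'' arXiv:2606.06246.
\bibitem{JLLX} L.~Jin, S.~Ling, J.~Luo, and C.~Xing, ``Application of classical
Hermitian self-orthogonal MDS codes to quantum MDS codes,''
IEEE Trans. Inf. Theory \textbf{56}, 4735 (2010).
\bibitem{LL} K.-Y. Lee and L.~Lami, ``Sharp pairwise reduction for quantum
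hypothesis testing,'' arXiv:2609.28440.
\bibitem{Gao} J.~Gao, ``Quantum union bounds for sequential projective
measurements,'' Phys. Rev. A \textbf{92}, 052331 (2015).
\bibitem{OV} R.~O'Donnell and R.~Venkateswaran, ``The quantum union bound made
easy,'' in Symposium on Simplicity in Algorithms (2022), pp.~314--320.
\bibitem{NS} M.~Nussbaum and A.~Szko{\l}a, ``The Chernoff lower bound for
symmetric quantum hypothesis testing,'' Ann. Statist. \textbf{37}, 1040 (2009).
\end{thebibliography}

\end{document}
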